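# Rounding cuts for the metric min-degree constrained minimum spanning tree problem: inequalities, guarantees, and limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Min-Degree Constrained Minimum Spanning Tree (md-MST)* problem asks for a cheapest spanning tree in which every node is a leaf or has degree at least $d$. Almeida, Martins and de Souza strengthened their multicommodity flow model by rounding down a bound on the number of non-leaf nodes. We determine, up to absolute constant factors, how far rounding can improve this model on complete graphs with metric costs and a common bound $d\ge3$.

After $t\ge0$ rounds of all Chvátal–Gomory cuts, the worst-case integrality gap is $\Theta(\sqrt{d/(t+1)}+\log d)$. One explicit family of split cuts reduces it to $O(\log d)$, and to a constant for points in the plane. For general metrics the logarithm persists: on suitable instances with $n$ nodes, a gap of $\Omega(\log d)$ survives $\lfloor n/(8d^2)\rfloor$ rounds of all split cuts, whichever node is the root.

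*Keywords:* degree constrained spanning trees; multicommodity flow formulations; integrality gap; Chvátal–Gomory cuts; split cuts

## 1. Introduction

Consider a complete graph on a set $V$ of $n$ nodes, with nonnegative symmetric costs $c_{ij}$ that satisfy the triangle inequality, and an integer $d$ with $3\le d\le n-1$. A spanning tree is feasible for the *md*-MST problem if each of its non-leaf nodes, called *central*, has degree at least $d$. We write OPT for the least cost of a feasible tree. The *gap* of a relaxation is OPT divided by its optimal value.

Almeida et al. (2012) proved NP-hardness for general costs and fixed $d\ge4$, and proposed flow models. They showed that a feasible tree has at most $\lfloor (n-2)/(d-1)\rfloor$ central nodes. This inequality is redundant without the rounding, but with it their bounds improved. Substantial gaps remained, and they called for further polyhedral work.

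Akgün and Tansel (2010) gave Miller–Tucker–Zemlin models. Martinez and da Cunha (2014) gave a branch-and-cut algorithm and a stronger relaxation that intersects the directed models of all roots. We know of no published worst-case analysis of these relaxations for metric costs.

We start from *md*-MCF2$_L$, the strongest relaxation of Almeida et al. (2012), and add all cuts of a given type, round after round. Table 1 gives the resulting worst-case gaps.

**Table 1.** Worst-case gaps. Constants are absolute in the first column and depend only on the dimension in the second.

| Cuts added | All metrics | Normed space of fixed dimension |
|---|---|---|
| $t\ge0$ rounds of Chvátal–Gomory (CG) cuts | $\Theta\big(\sqrt{d/(t+1)}+\log d\big)$ | $\Theta\big(\sqrt{d/(t+1)}+1\big)$ |
| $t\ge1$ rounds of split cuts | $\Theta(\log d)$ | $\Theta(1)$ |

The rounded inequality of Almeida et al. is a CG cut, and no fixed number of rounds of such cuts changes the order of the gap. In the plane, where their CRD test instances lie, a constant gap takes $\Theta(d)$ rounds of CG cuts but only one round of split cuts.

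The closest earlier results concern facility location. Svitkina (2010) and Ahmadian and Swamy (2012) gave constant-factor algorithms, based on local search, for lower-bounded facility location. We borrow their plan of gathering clients at nearly full facilities and then repairing the deficits. Kolliopoulos and Moysoglou (2014) proved unbounded Sherali–Adams gaps for that problem. For capacitated $k$-median, Li (2015) introduced rounded inequalities on sets of facilities and showed on an expander that they leave a logarithmic gap. Our expander instance is similar in spirit, but must withstand repeated rounds of arbitrary split cuts. Other tools are credited where they are used.

Section 2 states the model and the new inequalities. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 concludes.

## 2. Bounding the number of central nodes in a subset

### 2.1. The model and its closures

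Put $L=d-1$ and fix a root $r$. There is a variable $x_{ij}$ for each arc not entering $r$, and $k_i$ indicates that $i$ is central. Let $w_{ij}=x_{ij}+x_{ji}$, with $x_{ir}=0$. We write $\delta S$ for the edges leaving $S$, and $k(S)$, $w(\delta S)$, and so on, for sums. The *load* of node $i$ is its degree minus one, $s_i=w(\delta\{i\})-1$.

The polytope $P$ of *md*-MCF2$_L$ has all variables in $[0,1]$ and is given by

$$\sum_i x_{ij}=1,\qquad j\ne r, \tag{1}$$

$$f^j\le x,\quad f^j \text{ a unit flow from } r \text{ to } j \text{ using no arc out of } j,\qquad j\neq r, \tag{2}$$

$$Lk_i\le s_i\le (n-2)k_i,\qquad i\in V, \tag{3}$$

$$x_{ij}\le k_i\quad(i\ne r),\qquad x_{rj}\le k_r+k_j, \tag{4}$$

$$k(V)\le\lfloor (n-2)/L\rfloor. \tag{5}$$

Constraints (1)–(2) make $x$ a convex combination of spanning arborescences (Magnanti and Wolsey, 1995). In particular, $s(V)=n-2$.

All variables, including the flows, are integral for a tree, so we allow cuts to use all of them.

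- The *CG closure* of a polytope adds $\pi\zeta\le\lfloor\pi_0\rfloor$ for every valid inequality $\pi\zeta\le\pi_0$ with $\pi$ integral.
- The *split closure* (Cook et al., 1990) is the intersection, over integral $(\pi,\pi_0)$, of the convex hulls of the points of the polytope with $\pi\zeta\le\pi_0$ or $\pi\zeta\ge\pi_0+1$.

Applying these operations $t$ times to $P$ gives $P^t_{\rm CG}$ and $P^t_{\rm SP}$, with $P^t_{\rm SP}\subseteq P^t_{\rm CG}$.

### 2.2. Subset inequalities

**Proposition 1.** *Every point of $P$ satisfies $\big|s(S)-(|S|-2)\big|\le w(\delta S)$ for all nonempty $S\subseteq V$.*

*Proof.* Let $x^+$ and $x^-$ be the totals of $x$ on the arcs leaving and entering $S$. By (1), the quantity $s(S)-(|S|-2)$ equals $x^+-x^-$ if $r\in S$, and $x^++2-x^-$ otherwise. In the second case (2) gives $x^-\ge1$, so $|2-x^-|\le x^-$. □

Together with (3), this gives

$$w(\delta S)\ge Lk(S)-|S|+2. \tag{6}$$

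Let $q_S=\lfloor(|S|-2)/L\rfloor$ and $\beta_S=L(q_S+1)-|S|+2$, so that $1\le\beta_S\le L$. The *subset inequalities* are

$$w(\delta S)\ge b\,\big(k(S)-q_S\big),\qquad \emptyset\ne S\subseteq V,\quad b=1,\dots,\beta_S. \tag{7}$$

For $S=V$ they reduce to (5). For $b=\beta_S$ they are mixed-integer roundings of (6) (Nemhauser and Wolsey, 1990), like the cut-set inequalities of network design (see Atamtürk and Günlük, 2017).

**Proposition 2.** *Inequality (7) is valid for $P^1_{\rm SP}$ and for $P^b_{\rm CG}$.*

*Proof.* Write $w=w(\delta S)$ and $\kappa=k(S)-q_S$. Then (6) reads $w\ge\beta_S+L(\kappa-1)$. This implies $w\ge b\kappa$ when $\kappa\ge1$, and $w\ge b\kappa$ is trivial when $\kappa\le0$. So (7) is a split cut.

For the second claim, use induction on $b$, starting from $w\ge0$. Combine $w\ge(b-1)\kappa$ and (6) with weights $1-\theta$ and $\theta=1/(L-b+1)$. The result is

$$w-b\kappa\ge-1+\theta(\beta_S-b+1)>-1,$$

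and rounding gives (7). □

The upper bounds use (7) only through the following consequence.

**Corollary 1.** *Let $\tau\in\{1,\dots,L\}$ and take a point of $P$. If $\tau>1$, assume that it satisfies all inequalities (7) with $b\le\tau$. Then, for every nonempty $S$, integer $p$ and $\varepsilon\in[0,1/2]$ with $k(S)\ge p-\varepsilon$,*

$$Lp-s(S)\le(3+2L\varepsilon/\tau)\,w(\delta S). \tag{8}$$

*Proof.* By (3) the left side is at most $L\varepsilon$, so we may assume $w=w(\delta S)<\tau/2$. If $\tau=1$, this forces $S=V$, and then (7) is available from (5).

Put $\beta=Lp-|S|+2$. By Proposition 1 it suffices to show $\beta\le2w$.

- If $p\le q_S$, then $\beta\le0$.
- If $p\ge q_S+2$, then $\beta>L$, and (6) gives $w\ge\beta-L/2\ge\beta/2$.
- If $p=q_S+1$, then $\beta=\beta_S$, and (7) gives $2w\ge\min\{\tau,\beta\}$. Since $2w<\tau$, we get $2w\ge\beta$. □

### 2.3. Moving load between nodes

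For vectors $\mu,\nu\ge0$ on $V$ with equal totals, let $\|\mu-\nu\|$ be the least cost of transporting $\mu$ to $\nu$. Equivalently, it is the least cost of a flow with net outflows $\mu-\nu$. Call a real vector $\nu$ *admissible* if $\nu(V)=n-2$ and every entry is $0$ or at least $L$. Part (b) below uses the adoption operation of Fekete et al. (1997).

**Proposition 3.** *(a) If $x,x'\ge0$ satisfy (1) and have loads $s,s'$, then $\|s-s'\|\le cx+cx'$.*

*(b) For every point of $P$ and every admissible $\nu$, we have $\mathrm{OPT}\le3cx+\|s-\nu\|$.*

*Proof.* (a) The flow $x-x'$ has net outflows $s-s'$.

(b) A minimum spanning tree costs at most $cx$. By (a), its load vector $\mu$ satisfies $\|\mu-\nu\|\le2cx+\|s-\nu\|$. Consider shipping all of $\mu$ to the support of $\nu$ so that each node of the support receives at least $L$. This transportation problem has integer data, so it has an integer solution of cost at most $\|\mu-\nu\|$.

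Carry out the unit shipments one at a time. When $i$ ships to $j\ne i$, its current degree is at least two, because it ships at most $\mu_i$ units in total. So $i$ has a neighbor $v$ that is not on the tree path from $i$ to $j$. Replacing $\{i,v\}$ by $\{j,v\}$ preserves a spanning tree, moves one unit of load from $i$ to $j$, and adds at most $c_{ij}$ to the cost. The final tree is feasible. □

## 3. Upper bounds on the integrality gap

In this section $\lambda=\log d$. If the costs are distances in a normed space of dimension $D$, one may take $\lambda=D$ instead. All hidden constants are absolute, and $B(i,\rho)$ denotes a closed ball.

### 3.1. A weighted partition

We need a partition in which heavy parts pay more for their boundaries. Cutting out the heavy regions first makes the two terms of the bound add rather than multiply.

**Proposition 4.** *Let $I\subseteq V$ carry pair weights $\bar w_{ij}\ge0$, with $W=\sum_{\{i,j\}}c_{ij}\bar w_{ij}$, and node weights $\omega_i\ge0$. Let $K\ge1$, and let the numbers $R_i\ge0$ satisfy $|R_i-R_j|\le c_{ij}$. Suppose that, for every $i\in I$, the set $\{j\in I:c_{ij}<R_i\}$ has at most $L$ elements and $\omega$-weight at most $K$.*

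*Put $g_{ij}=\bar w_{ij}\max\{R_i,R_j\}$ and $I_+=\{i:R_i>0\}$. Then $I_+$ has a partition into sets $Q$, each contained in a ball $B(u,R_u/8)$ with $u\in I_+$, such that*

$$\sum_Q(1+\omega(Q))\,g(\delta Q)=O(K+\lambda)\,W.$$

*Balls and cuts are taken in $I$.*

*Proof. Heavy regions.* Start with $X=\emptyset$. While some $u\in I_+$ has $\omega(B(u,R_u/16)\setminus X)\ge1$, select it and add to $X$ a ball $C_u=B(u,\rho)$, where $\rho\in[R_u/16,R_u/8]$ minimizes $g(\delta C_u)$. These balls lie in $I_+$.

To bound this minimum, take $\rho$ uniformly at random. A pair $\{i,j\}$ can be cut only if it has an end in $B(u,R_u/8)$. In that case $\max\{R_i,R_j\}\le9R_u/8+c_{ij}$, and the pair is cut with probability at most $\min\{1,16c_{ij}/R_u\}$. With $W_i=\sum_jc_{ij}\bar w_{ij}$, we obtain

$$g(\delta C_u)\le19\sum_{i\in B(u,R_u/8)}W_i.$$

Next, uncross the balls as in Svitkina and Tardos (2004). For any two sets,

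$$g(\delta(A\setminus B))+g(\delta(B\setminus A))\le g(\delta A)+g(\delta B).$$

Thus their intersection can be removed from one of them without increasing its boundary weight. Repeating this gives a partition of $X$ into sets $C'_u\subseteq C_u$ with $g(\delta C'_u)\le g(\delta C_u)$.

Fix $i$ and consider the selected $u$ with $i\in B(u,R_u/8)$. Each has $R_i\ge7R_u/8$, so $C_u\subseteq B(i,2R_i/7)$, a set of weight at most $K$. Each also added weight at least one to $X$. Hence there are at most $K$ such $u$, and their sets $C'_u$ have total weight at most $K$. Therefore

$$\sum_u(1+\omega(C'_u))\,g(\delta C'_u)\le38K\sum_iW_i=76KW. \tag{9}$$

*Light regions.* We use the random partition of Calinescu et al. (2005), with local radii in the spirit of Abraham et al. (2007). Scan $I_+$, making a point a *center* unless it is within $R_u/32$ of an earlier center $u$. Choose $\alpha$ uniformly in $[1/32,1/16]$ and, independently, a random order of the centers. Put each $j\in I_+$ in the cell $Q_u$ of the first center $u$ with $c_{uj}\le\alpha R_u$.

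Call a center $u$ a *candidate* for $j$ if $c_{uj}\le R_u/16$. The candidates for $j$ lie in $B(j,R_j/15)$ and have $R_u\ge16R_j/17$. So there are at most $L$ of them. They are also more than $R_j/34$ apart, so in dimension $D$ a volume comparison bounds their number by $6^D$.

Fix a pair $\{i,j\}$ and let $R=\max\{R_i,R_j\}$. If $c_{ij}\ge R/2$, then $g_{ij}\le2c_{ij}\bar w_{ij}$. Otherwise $R_i,R_j>R/2$, and every candidate for $i$ or $j$ has $R_u\ge R/3$. List these candidates by nondecreasing $\min\{c_{ui},c_{uj}\}/R_u$.

If the pair is separated, the first center whose ball meets it captures exactly one end. For the $l$-th candidate, this requires $\alpha$ to lie in an interval of length at most $3c_{ij}/R$. It also requires that candidate to precede the $l-1$ candidates listed before it. So the pair is separated with probability at most

$$\sum_l \frac{96c_{ij}}{lR}=O(\lambda)\frac{c_{ij}}R.$$

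Hence some outcome has $\sum_ug(\delta Q_u)=O(\lambda)W$.

Take as parts the nonempty sets $C'_u$ and $Q_u\setminus X$. The stopping rule gives $\omega(Q_u\setminus X)<1$. A pair leaving $Q_u\setminus X$ leaves either $Q_u$ or some $C'_{u'}$, and each pair leaves at most two parts. Together with (9), this proves the bound. □

### 3.2. Rounding a fractional solution

**Theorem 1.** *If a point of $P$ satisfies the hypothesis of Corollary 1 for $\tau$, then*

$$\mathrm{OPT}=O\big(\sqrt{L/\tau}+\lambda\big)\,cx.$$

*Proof.* Put $\Lambda=cx$ and $K=2\sqrt{L/\tau}\ge2$. By Proposition 3(b), it suffices to transport $s$ to an admissible vector at cost $O(K+\lambda)\Lambda$.

*Step 1: gathering the load.* This step follows the clustering of Charikar et al. (2002). Define

$$\psi(j)=\int_0^\infty\big(1-k(B(j,\rho))\big)^+d\rho.$$

Inclusion of balls gives $\psi(i)\le\psi(j)+c_{ij}$. For $j\ne r$ and a ball $B$ about $j$, constraints (4) give $\sum_{i\in B\setminus\{j\}}x_{ij}\le k(B)$. Using (1) and integrating, we get $\psi(j)\le\sum_ic_{ij}x_{ij}$. Consequently

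$$\sum_{(i,j)}x_{ij}\psi(j)\le\Lambda,\qquad \sum_is_i\psi(i)\le\sum_{(i,j)}x_{ij}\psi(i)\le2\Lambda. \tag{10}$$

Scan the nodes by nondecreasing $\psi$. Add $j$ to a set $I$ unless $I$ already has a node within distance $8\psi(j)$ of it. Assign every node to a nearest member of $I$, and let $U_i$ be the set assigned to $i\in I$. Move the load of $U_i$ to $i$, which then holds $m_i=s(U_i)$. By (10), this costs at most $16\Lambda$. If $|I|=1$, we are done.

Otherwise, let $\ell_i$ be the distance from $i$ to the nearest other member of $I$, and put $y_i=(1-k(U_i))^+$. By construction $\ell_i>8\psi(i)$. Since $U_i$ contains all nodes closer to $i$ than $\ell_i/2$, we have $\psi(i)\ge y_i\ell_i/2$. Thus $y_i\le1/4$, and (3) gives $m_i\ge3L/4$. Also, $y_i\ell_i\le2\psi(i)\le18\psi(j)$ for every $j\in U_i$.

Let $\bar w_{ii'}$ be the total of $w$ between $U_i$ and $U_{i'}$, and let $W$ be the cost of $\bar w$. These facts and (10) give

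$$L\sum_{i\in I}y_i\ell_i\le48\Lambda,\qquad W\le25\Lambda,\qquad\sum_{i\in I}\ell_i\le2W, \tag{11}$$

where the last bound uses $w(\delta U_i)\ge1$. From now on we work in $I$. The *deficit* of a node is the amount by which its current load falls short of $L$.

*Step 2: filling deficits locally.* Put $\omega_i=K^2y_i$. Let $Q\subseteq I$ have $y(Q)\le1/K$, and put $\gamma=3(1+\omega(Q))\le3(1+K)$. For $S\subseteq Q$, apply (8) to $\bigcup_{i\in S}U_i$ with $p=|S|$ and $\varepsilon=y(Q)$. This gives

$$L|S|-m(S)\le\gamma\,\bar w(\delta S).$$

Inside $Q$, send a maximum flow from the surpluses $(m_i-L)^+$ to the deficits, using capacities $\gamma\bar w_{ij}$. By the max-flow min-cut theorem, the remaining deficits $e_i$ satisfy

$$e(Q)=\max_{S\subseteq Q}\big(L|S|-m(S)-\gamma\,\bar w(S,Q\setminus S)\big)\le\gamma\,\bar w(\delta Q). \tag{12}$$

Doing this for any family of disjoint such sets $Q$ costs at most $3(1+K)W$.

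Now put $z_i=Ky_i+1/L$. If $z(I)\le1$, take $Q=I$. Then (12) leaves no deficit and we are done.

Otherwise, let $R_i$ be the least radius with $z(B(i,R_i))>1$. Clearly $|R_i-R_j|\le c_{ij}$. A set with $z$-weight at most one has at most $L$ elements, $y$-weight at most $1/K$, and $\omega$-weight at most $K$. So Proposition 4 applies, and we send the above flow in each of its parts. Nodes with $R_i=0$ keep their deficits, which we also denote by $e_i$.

Within a part, the values $R_i$ differ by a factor of at most $9/7$. Hence (12) yields

$$\sum_{i\in I}e_iR_i\le\frac{27}{7}\sum_Q(1+\omega(Q))\,g(\delta Q)=O(K+\lambda)\Lambda. \tag{13}$$

Every deficit is still at most $L/4$.

*Step 3: choosing hubs.* Scan the balls $B(i,R_i)$ by nondecreasing radius, keeping each one that is disjoint from those already kept. In each kept ball choose a node with least $\ell$, and call it a *hub*. Let $H$ be the set of hubs. Each kept ball has $z$-weight above one, so (11) gives

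$$L\sum_{h\in H}\ell_h\le L\sum_{i\in I}z_i\ell_i=O(K)\Lambda. \tag{14}$$

Every ball meets a kept ball of no larger radius. Therefore the distance $a_i$ from $i$ to $H$ is at most $3R_i$.

*Step 4: removing the deficits.* Group the nodes by nearest hub. We move load within each group and build an auxiliary graph $Z$ on $I$. Consider a group with hub $h$ and total deficit $E$, and let $A$ be the sum of $e_ia_i$ over the group.

If $E\le L/2$, the hub fills the deficits of the other members at cost $A$, and retains at least $L/2$. Join $h$ in $Z$ to its nearest neighbor in $I$.

If $E>L/2$, put $p=\lceil E/L\rceil$, so that $E\ge pL/2$. List the members with positive deficit as $i_1,i_2,\dots$ by nondecreasing $a_i$, and call the first $p$ *donors*. The remaining deficits total at least $E-pL/4\ge pL/4$. Hence $i_{p+1}$ exists and $pL\,a_{i_{p+1}}\le4A$.

Since $pL\ge E$, the donors hold enough to fill all the remaining deficits, and doing so costs at most $2A$. Join every donor to $i_{p+1}$ in $Z$. These edges have total length at most $2p\,a_{i_{p+1}}\le8A/L$.

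By (13) and (14), both the cost of these moves and $L\,c(Z)$ are $O(K+\lambda)\Lambda$.

Every component of $Z$ now holds at least $L$ in total. Indeed, a component with no node of load at least $L$ contains no donor. It then consists of at least two hubs of the first kind, each holding at least $L/2$.

Finally, root a spanning tree of each component. Working upward, let each non-root node that holds less than $L$ pass everything to its parent. If the root ends with less than $L$, another node of the component holds at least $L$, and the root sends its load there. This costs at most $2L\,c(Z)$ and produces an admissible vector. □

## 4. Lower bounds on the integrality gap

### 4.1. A family of instances

Let $\Gamma$ be a strongly connected digraph on $m$ vertices, where $L$ divides $m$. Let $e\le L/2$ and $N$ be positive integers. Each vertex $v$ has two *sites* $A_v,B_v$ in a metric space. They are at distance $1$ from each other, and any two sites are at distance at least $1$.

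The nodes are placed at the sites and are described through a base tree $T_0$.

- There is a node $a_v$ at each $A_v$. These nodes are joined along a spanning tree of $\Gamma$.
- A node $b_v$ at $B_v$ is adjacent to $a_v$ and to $L$ leaves at $B_v$.
- For each arc $(v,v')$, a *bundle* of $N$ leaves at $A_v$ is attached to $a_v$.
- Further leaves at $A_v$ are attached to $a_v$ until its load is exactly $L-e$.

Thus $n-2=m(2L-e)$. Nodes at one site are interchangeable, so whichever node is the root, we may name it $a_v$ or $b_v$. A small perturbation makes all costs positive and changes the bounds below by arbitrarily little.

**Proposition 5.** *If every ball of radius $\rho$ about a site contains at most $g$ of the sites $A_v$, then*

$$\mathrm{OPT}\ge\frac m2\min\Big\{\frac L{2g},\,e\rho\Big\}-c(T_0).$$

*Proof.* Let $\mu$ and $\nu$ be the loads of $T_0$ and of an optimal tree. Let $X$ be the set of sites with total $\nu$-load zero. All other sites have $\nu$-load at least $L$, and $n-2<2mL$, so $X\ne\emptyset$.

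By Proposition 3(a), every 1-Lipschitz function $\phi$ satisfies $\sum_i\phi(i)(\nu_i-\mu_i)\le\mathrm{OPT}+c(T_0)$. For $\phi=\min\{1,c(\cdot,X)\}$, the sum is $\mu(X)\ge|X|L/2$. This suffices if $|X|\ge m/(2g)$.

Otherwise at least $m/2$ sites $A_v$ are farther than $\rho$ from $X$. For $\phi=c(\cdot,X)$, every site contributes a nonnegative amount, and each of these contributes at least $e\rho$. □

We modify $T_0$ through a binary vector $\xi=(y,u)$. Setting $y_v=1$ reattaches the $L$ leaves of $b_v$ to $a_v$. For a leaf $l$ in the bundle of $(v,v')$, setting $u_l=1$ reattaches it to $a_{v'}$. Let $\Phi(\xi)=(x,f,k)$ encode the resulting tree, with $k_{a_v}=1$, $k_{b_v}=1-y_v$, and $k=0$ elsewhere.

Only leaves move, and the root is not among them. So each coordinate of $\Phi$ depends on at most one coordinate of $\xi$, and $\Phi$ extends to an affine map with integer coefficients. Its cost is $c(T_0)+L\sum_v y_v$, plus $c(A_v,A_{v'})u_l$ for each leaf $l$ of each bundle $(v,v')$.

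**Proposition 6.** *For $\xi$ in the unit cube, $\Phi(\xi)\in P$ whenever*

$$Ly_v+u^{\rm in}(v)-u^{\rm out}(v)\ge e\qquad\text{for all }v, \tag{15}$$

*where $u^{\rm in}(v)$ and $u^{\rm out}(v)$ sum $u$ over the bundles of the arcs entering and leaving $v$.*

*Proof.* For binary $\xi$, constraints (1)–(4) hold, except possibly the lower bounds in (3) at the nodes $a_v$. Since $\Phi$ is affine, the same is true on the whole cube. Those lower bounds are exactly (15). Finally, (5) follows by summing (3), because $L$ divides $n-2$. □

### 4.2. Chvátal–Gomory cuts on a line

The next proof is an induction in the style of Chvátal et al. (1989).

**Theorem 2.** *For all $d\ge3$ and $t\ge0$, there is an instance on the real line for which $P^t_{\rm CG}$ has gap $\Omega(\sqrt{d/(t+1)})$ for every root.*

*Proof.* Put $e=t+1$. Gaps are at least one, so we may assume $L\ge16e$. Let

$$M=\lfloor L/(8e)\rfloor\ge2,\qquad N=4eM,\qquad m=LM.$$

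Let $\Gamma$ be the directed cycle on $1,\dots,m$, with the path $1,\dots,m$ as its spanning tree. Place $A_v$ at $2v$ and $B_v$ at $2v+1$. The construction is possible because $N+2\le L-e$, and $c(T_0)<3m$. Proposition 5 with $\rho=\sqrt{L/e}$ and $g=2\rho$ gives

$$\mathrm{OPT}\ge m\sqrt{eL}/8-3m.$$

For a set $J$ of bundle leaves, let $\xi^J$ have $u_l=0$ for $l\in J$, and all other coordinates equal to $1/M$. The cost of $\Phi(\xi^\emptyset)$ is at most $3m+mL/M+4e\cdot4m\le35em$. It therefore suffices to prove, for $i=0,\dots,t$, that

$$\Phi(\xi^J)\in P^i_{\rm CG}\quad\text{whenever }|J|\le(t-i)M.$$

For $i=0$, condition (15) holds because $L/M-N/M\ge4e$.

Let $i\ge1$, and let $\pi\zeta\le\pi_0$ be valid for $P^{i-1}_{\rm CG}$, with $\pi$ integral. The affine function $F=\pi\Phi$ has integer coefficients. We must show $F(\xi^J)\le\lfloor\pi_0\rfloor$.

Suppose first that at least $M$ bundle leaves outside $J$ have negative coefficients in $F$. Adding $M$ of them to $J$ raises $F$ by at least one. By induction, $F(\xi^J)\le\pi_0-1$, as required.

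Otherwise, call a bundle leaf *free* if it lies outside $J$ and has a nonnegative coefficient. Each bundle has at least $N-tM\ge3eM$ free leaves. Define a binary vector $\xi'$ as follows.

- Choose the residue class of vertices modulo $M$ whose $y$-coefficients have the largest sum, and set $y_v=1$ exactly on this class.
- Suppose $v$ lies $j$ steps after a vertex of the class, with $0\le j<M$. In the bundle leaving $v$, set $u_l=1$ exactly on the $e(M-1-j)+4e$ free leaves with the largest coefficients. This number is at most $3eM$.

Each bundle contributes at least $4e=N/M$ chosen leaves, so they carry at least a fraction $1/M$ of the total coefficient of its free leaves. With the choice of the class, this gives $F(\xi')\ge F(\xi^J)$.

The left side of (15) at $\xi'$ is $e$ outside the class and $L-e(M-1)\ge e$ on it. So $\Phi(\xi')$ is an integer point of $P$ and belongs to every closure. Thus $F(\xi^J)\le F(\xi')\le\lfloor\pi_0\rfloor$. □

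For $t=0$, this instance also defeats the intersection of the models of all roots, linked through $(w,k)$. Round the coordinates of $\xi^\emptyset$ independently and, for each root, average the encodings of the resulting trees. As in Proposition 6, every average is feasible, and all have the same $(w,k)$. That intersection therefore has gap $\Omega(\sqrt d)$ on the line, where inequalities (7) give a constant.

### 4.3. Split cuts on an expander

Expansion is a standard source of rank lower bounds (see Buresh-Oppenheim et al., 2006). Here a split may involve every variable, with arbitrary coefficients. We handle this with a divisibility argument, which makes the split form integral after rounding only a few blocks of variables.

**Theorem 3.** *There is an absolute constant $\alpha>0$ such that, for every $d\ge3$, there are arbitrarily large metric instances with the following properties, for every root and every $t\le n/(8d^2)$.*

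*(a) The gap of $P^t_{\rm SP}$ is at least $\alpha\log d$.*

*(b) A branch-and-bound tree that uses $P^t_{\rm SP}$ as its relaxation, branches on single variables and has fewer than $2^{n/(2d^2)}$ leaves proves no lower bound above $\mathrm{OPT}/(\alpha\log d)$.*

*Proof.* By taking $\alpha$ small, we may assume that $L$ is large, and in particular $L\ge800$.

*The instance.* For all large $m$ there is a 100-regular simple graph on $m$ vertices whose second adjacency eigenvalue is at most $2\sqrt{99}+0.1<20$ (Friedman, 2008). Take such a graph $\Gamma$, with $L$ dividing $m$. The eigenvalue bound shows that the edge set $E(S)$ induced by a vertex set $S$ satisfies

$$2|E(S)|\le100|S|^2/m+20|S|\le21|S|\qquad\text{if }|S|\le m/100. \tag{16}$$

Regard each edge as two opposite arcs. Give the sites $A_v$ the graph metric, and attach each $B_v$ to $A_v$ by a pendant unit edge. Put $e=1$ and $N=M=\lfloor L/200\rfloor$. The construction is possible because $100+100M\le L-1$, and $c(T_0)<2m$. Proposition 5 with $\rho=\frac12\log_{101}L$ and $g=\sqrt L$ gives

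$$\mathrm{OPT}\ge\tfrac m4\log_{101}L-2m. \tag{17}$$

*States.* The *block* of $v$ consists of $y_v$ and the coordinates of the bundles leaving $v$. Call a vertex set $Z$ *$j$-closed* if

- $|Z|\le2j$,
- $|E(Z)|\ge21(|Z|-j)$, and
- every vertex outside $Z$ has at most 21 neighbors in $Z$.

A *$j$-state* is a vector $\xi$ satisfying (15) that is binary on the blocks of some $j$-closed set $Z$ and equals $1/M$ elsewhere. At a vertex outside $Z$, condition (15) is automatic, since $L/M\ge200$ and $u^{\rm out}(v)=100$. In particular, the constant vector $1/M$ is a $0$-state. For $j\le m/L$, the image of a $j$-state costs at most

$$2m+m(L/M+100)+2j(L+100M)\le505m. \tag{18}$$

*Extension claim.* Let $\xi$ be a $j$-state, let $Y$ be a set of at most $h$ vertices, and suppose $j+h\le m/400$. Then there is a random $(j+h)$-state $\xi'$ that has mean $\xi$, has independent blocks, and is binary on the blocks of $Y$.

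To prove this, start from $Z'=Z\cup Y$ and repeatedly add a vertex with more than 21 neighbors in $Z'$. The inequality $|E(Z')|\ge21(|Z'|-j-h)$ holds throughout. If $|Z'|$ reached $2(j+h)+1$, it would contradict (16). So the process ends with a $(j+h)$-closed set.

By (16), every nonempty subset of $Z'\setminus Z$ has a vertex with at most 21 neighbors in that subset. Hence $Z'\setminus Z$ can be ordered so that each vertex has at most 21 earlier neighbors within it. Put $Z$ before these vertices, and all other vertices after them. Each $v\in Z'\setminus Z$ then has at most 42 earlier neighbors and at least 58 later ones. Round the blocks of these vertices independently, as follows.

- Set $y_v=1$ with probability $1/M$, and $y_v=0$ otherwise.
- In each bundle toward a later neighbor, set every coordinate equal to $y_v$.
- In each bundle toward an earlier neighbor, set one uniformly random coordinate to $1$ and the rest to $0$.

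All means are preserved. A bundle from a vertex outside $Z$ toward an earlier vertex still has total exactly one, so (15) is unchanged on $Z$. For the same reason, every $v\in Z'\setminus Z$ has $u^{\rm in}(v)\ge58$. It has $u^{\rm out}(v)\le42$ if $y_v=0$, and $u^{\rm out}(v)\le100M\le L/2$ if $y_v=1$. Thus (15) holds in every outcome, and the claim follows.

*Surviving the cuts.* We show by induction on $i$ that

$$\Phi(\xi)\in P^i_{\rm SP}\quad\text{for every $j$-state $\xi$ with } j+iM\le m/400. \tag{19}$$

The case $i=0$ is Proposition 6. Let $i\ge1$, let $\pi$ be integral, and put $F=\pi\Phi$. For $v\notin Z$, let $\sigma_v$ be the sum of the coefficients of $F$ on the block of $v$.

Any $M$ integers contain a nonempty subfamily whose sum is divisible by $M$. Discarding such subfamilies repeatedly leaves a set $Y$ of fewer than $M$ vertices with

$$\sum_{v\notin Z\cup Y}\sigma_v\equiv0\pmod M.$$

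Apply the claim to $Y$ with $h=M$. By induction, every outcome of $\Phi(\xi')$ lies in $P^{i-1}_{\rm SP}$. Let $\xi''$ be the conditional mean of $\xi'$ given the blocks of $Y$. By convexity, $\Phi(\xi'')\in P^{i-1}_{\rm SP}$.

By independence, $\xi''$ is binary on the blocks of $Z\cup Y$ and equals $1/M$ elsewhere. The choice of $Y$ therefore makes $F(\xi'')$ an integer. Since $\xi$ is the mean of $\xi''$, the point $\Phi(\xi)$ is a convex combination of points of $P^{i-1}_{\rm SP}$ at which $\pi\zeta$ is integral. No split with normal $\pi$ removes it, which proves (19).

As $n\le2mL$, the bound on $t$ gives $tM\le m/800$. Also $m/L\le m/800$. So $P^t_{\rm SP}$ contains the image of every $j$-state with $j\le m/L$. Part (a) now follows from (17) and (18).

*Branching.* Suppose a tree proves a bound above $505m$. We claim that if the relaxation at one of its nodes contains the image of a $j$-state with $j\le m/L$, then the subtree at that node has at least $2^{m/L-j}$ leaves. We argue from the leaves upward. By (18) such a node is not a leaf, and we may assume $j<m/L$.

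If the branching variable is integral at the state, one child contains the same point. Otherwise that variable depends on a single coordinate in the block of some $v\notin Z$. The extension claim with $Y=\{v\}$ and $h=1$ gives $(j+1)$-states realizing both of its values. They respect all earlier branchings, because a $[0,1]$-valued random variable with mean $0$ or $1$ is constant. So both children contain such a state, and the count follows.

The whole tree therefore has at least $2^{m/L}\ge2^{n/(2d^2)}$ leaves. With (17), this proves (b). □

**Corollary 2.** *For a common degree bound $d\ge3$, the suprema of the gaps of $P^t_{\rm CG}$ and $P^t_{\rm SP}$, over all roots and all instances of the stated class, have the orders given in Table 1. The upper bounds in its second row are attained by adding inequalities (7) alone.*

*Proof.* By Proposition 2, Theorem 1 applies to $P^t_{\rm CG}$ with $\tau=\min\{L,\max\{1,t\}\}$. It applies with $\tau=L$ once all inequalities (7) hold, and hence to $P^t_{\rm SP}$ for $t\ge1$. The lower bounds follow from Theorems 2 and 3, since $P^t_{\rm SP}\subseteq P^t_{\rm CG}$ and $n$ in Theorem 3 can be arbitrarily large. □

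## 5. Conclusions

The count of central nodes given by Almeida et al. (2012) becomes much stronger when it is applied to every subset, with a term for the edges leaving that subset. For metric costs and a common degree bound, the resulting inequalities reduce the worst-case gap from order $\sqrt d$ to order $\log d$, and to a constant in fixed dimension. Among CG and split cuts they are best possible up to a constant factor. Those with $b\le t$ match the worst-case gap of $t$ rounds of all CG cuts, and the whole family matches any fixed positive number of rounds of split cuts.

The results are asymptotic and the constants are large, so they do not predict the gaps on benchmark instances with $d\le10$. We have not tested the inequalities computationally. The complexity of separating them exactly, and the extension to node-dependent bounds $d(i)$, remain open.
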